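# On the Convergence and Consistency of Iterated Correlations in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** CONCOR splits a network by repeatedly replacing a matrix with the correlations between its rows. Blockmodeling began with this algorithm, but it has not been known whether it finds planted blocks. The obstacle is a normalization that is recomputed from the updated data at every iteration. We answer the question for two equal blocks with edge probabilities $a\log n/n$ inside and $b\log n/n$ across the blocks. If $|\sqrt a-\sqrt b|>\sqrt2$, then with high probability CONCOR converges exactly to the planted partition. This is the information-theoretic threshold, and CONCOR reaches it with no parameters, initialization or clean-up step. Below the threshold, its error has the minimax exponent as long as $a+b>2$. Above it, convergence takes $\log_2(\log n/\log\log n)+O(1)$ iterations.

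**Keywords:** CONCOR, Iterated correlation, Stochastic block model, Convergence, Consistency, Exact recovery.

## 1 Introduction

Clustering by iterated correlations goes back to McQuitty (1968). Breiger, Boorman and Arabie (1975) named the procedure CONCOR and used it to find blocks of similarly connected vertices in social networks. Chen (2002) later based a method for seriation and visualization on the same iteration. Holland, Laskey and Leinhardt (1983) introduced the stochastic block model as a probabilistic version of such block structure, and it is now the standard benchmark for graph clustering.

Let $A$ be the adjacency matrix of a graph on $n$ vertices, and let $H=I-\mathbf 1\mathbf 1^\top/n$. CONCOR starts from $R_0=A$ and computes
$$
R_{t+1}(i,j)=\frac{(R_tHR_t)(i,j)}{\sqrt{(R_tHR_t)(i,i)\,(R_tHR_t)(j,j)}},\tag{1}
$$
the Pearson correlation between rows $i$ and $j$ of $R_t$. In practice the entries approach $\pm1$, and their signs divide the vertices into two groups. What these groups represent is a long-standing question (Schwartz, 1977; Wasserman and Faust, 1994, Chapter 9). To our knowledge, it has not been shown that CONCOR converges on a stochastic block model, or that its output is related to the blocks.

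We study the standard two-block model. Let $n$ be even, let $\ell=\log n$, and fix $\sigma\in\{\pm1\}^n$ with $\mathbf 1^\top\sigma=0$. Distinct vertices $i,j$ are joined independently, with probability $a\ell/n$ if $\sigma_i=\sigma_j$ and $b\ell/n$ otherwise. Put
$$
\theta=\frac{a-b}{2},\qquad \kappa=\frac{(\sqrt a-\sqrt b)^2}{2}.
$$
A uniformly random balanced partition can be recovered exactly with high probability if $\kappa>1$, and by no method if $\kappa<1$ (Abbe, Bandeira and Hall, 2016; Mossel, Neeman and Sly, 2016).

Section 2 reviews earlier results and states the properties of the graph that we use. Section 3 identifies the limit of (1): up to a uniformly small error, it classifies each vertex by a vote among the true labels of its neighbors. Section 4 deduces exact recovery for every $\kappa>1$, and the optimal error exponent below the threshold. Section 5 determines the number of iterations, and Section 6 discusses the scope of the results.

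## 2 Related Work and Conditions

### 2.1 Earlier results on CONCOR

Kruskal (1978) proved convergence from a neighborhood of a $\pm1$ fixed point, and Alhajj Hassan (2026b) studied the local quadratic rate. Global convergence has been proved for $n=3$ (Alhajj Hassan, 2026a) and $n=4$ (arXiv:2612.30911). Alhajj Hassan (2025) reports experiments for larger $n$. These results do not apply to a large sparse graph, for which most entries of $R_1$ are close to zero.

### 2.2 The normalization

Without its denominator, (1) computes the matrices $(AH)^{2^t-1}A$ and is a power method. Schwartz (1977) analyzed this version and related it to principal components, leaving the convergence of (1) unproved.

Methods known to reach the threshold $\kappa=1$ include semidefinite programming (Hajek, Wu and Xu, 2016) and the signs of an eigenvector of the adjacency matrix (Abbe, Fan, Wang and Zhong, 2020) or of a Laplacian (Deng, Ling and Strohmer, 2021). We borrow two ideas from Abbe et al. (2020): the entrywise comparison with $A\sigma$, and leave-one-out decoupling.

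Those analyses concern one fixed matrix. CONCOR inserts a new data-dependent diagonal matrix into the product at every iteration. Already the first of these is far from scalar, because degrees vary by constant factors. Bounds on the size of such weights cannot suffice, as the next example shows.

**Example 1.** Let $a>b$. A typical vertex $i$ has $(a/2+o(1))\ell$ neighbors in its own block and $(b/2+o(1))\ell$ in the other. Let the diagonal matrix $D$ equal $2a/b$ on the latter neighbors and $1$ elsewhere. Then $\sigma_i(AD\sigma)_i=-(a/2+o(1))\ell$. A bounded change in $O(\log n)$ weights has reversed the vote at $i$.

### 2.3 The graph

Throughout, $a,b>0$ are fixed, $a\ne b$ and $a+b>2$. The last condition follows from $\kappa>1$. If $a+b<2$, the graph has isolated vertices with high probability, and $R_1$ is undefined. Constants $C,c>0$ depend only on $a,b$, and $n$ is large. "With high probability" means with probability tending to one.

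We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. The ball of radius $s$ around $i$ in the graph is $B(i,s)$. The Euclidean norm of $g$ restricted to a set $B$ is $\|g\|_B$.

**Definition 1.** Fix a large constant $C_0$. An adjacency matrix $A$ is *admissible* if

(i) every degree is at most $C_0\ell$;

(ii) $A=E+F$ for some $E,F$ with $\|E\|\le C_0\sqrt\ell$ and $\|F\|_\infty\le C_0\ell/n$.

For a vertex set $U$, let $A^U$ be obtained by setting the rows and columns in $U$ to zero. If $A$ is admissible, so is $A^U$.

Theorem 5.2 of Lei and Rinaldo (2015) states that a graph with independent edges of probability at most $d/n$, where $d\ge c\log n$, satisfies $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-1/n$. Chernoff's bound controls the largest degree and, since $a+b>2$, the smallest. Hence for some $c_0\in(0,1)$, with high probability,
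$$
A\text{ is admissible},\qquad \min_i\deg(i)\ge2c_0\ell,\qquad \Big\|\frac{HA}{\ell}-\frac{\theta\sigma\sigma^\top}{n}\Big\|\le \frac{C}{\sqrt\ell}.\tag{2}
$$
In particular, $\|A\sigma/\ell-\theta\sigma\|\le C\sqrt{n/\ell}$.

## 3 Convergence

**Theorem 1.** *With high probability, every $R_t$ is defined, and there is $v\in\mathbb R^n$ such that*
$$
\Big\|v-\frac{A\sigma}{\theta\ell}\Big\|_\infty\le\frac{C}{\sqrt{\log\log n}}
$$
*and $\lim_{t\to\infty}R_t(i,j)=\operatorname{sign}(v(i)v(j))$ whenever $v(i)v(j)\ne0$.*

The proof has four parts.

- We bound the iterates, and show that the normalization grows slowly at most vertices (Lemmas 1 and 2).
- It follows that a rank-one part dominates, and that its direction $v_t$ is close to $\sigma$ in Euclidean norm (Lemma 3).
- Deleting a ball changes the weights only slightly (Lemma 4). So the errors cannot gather around one vertex as in Example 1, and each coordinate of $v_t$ moves little (Lemmas 5 and 6).
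- Once the rank-one part is large enough, the remainder contracts deterministically.

We begin by rescaling (1). Let $q_t=\ell^{2^{t-1}}$, so that $q_0=\sqrt\ell$ and $q_{t+1}=q_t^2$. Let $t_*$ be the first $t$ with $q_t>n^{0.51}$. Then
$$
q_{t_*}\le n^{1.02},\qquad t_*=\log_2(\ell/\log\ell)+O(1).
$$
Set $M_0=A/\ell$ and $D_0=I$, and define
$$
W_t=D_tHD_t,\qquad M_{t+1}=M_tW_tM_t,\tag{3}
$$
where for $t\ge1$ the matrix $D_t$ is diagonal with $D_t(i,i)=(q_tM_t(i,i))^{-1/2}$. For $t\ge1$, the matrix $M_t$ is positive semidefinite, and induction gives $R_t=q_tD_tM_tD_t$.

We will also run (3) on graphs with isolated vertices. For $1\le t\le t_*$ we therefore impose a floor, and use
$$
D_t(i,i)=\max\{q_tM_t(i,i),\,c_04^{-t}\}^{-1/2}.
$$
Lemma 1 shows that the floor has no effect under (2).

In a statement about iteration $t$, the notation $x\lesssim y$ means $x\le C^{2^t}y$. Note that $C^{2^t}=q_t^{o(1)}$ uniformly in $t$. Let $\|Q\|_+$ be the largest absolute row or column sum of $Q$. This norm is submultiplicative and bounds $\|Q\|$. Multiplying by $Q$ on either side increases $\|\cdot\|_\infty$ by a factor of at most $\|Q\|_+$. The floor gives
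$$
2\|D_t\|^2\le w_t,\qquad \|W_t\|_+\le w_t,\qquad\text{where } w_t=2\cdot4^t/c_0,\quad t\le t_*.
$$

**Lemma 1.** *Let $A$ be admissible and $t\le t_*$. Then*

(i) $\|M_t\|_+\lesssim1$;

(ii) $M_t=E_t+F_t$ *with* $\|E_t\|\lesssim1/q_t$ *and* $\|F_t\|_\infty\lesssim1/n$;

(iii) $|M_t(i,j)|\lesssim1/n$ *for* $j\notin B(i,2^t)$;

(iv) *under (2),* $q_tM_t(i,i)\ge c_04^{-t}$ *for all $i$ and $t\ge1$.*

*Proof.* Define
$$
E_0=E/\ell,\quad E_{t+1}=E_tW_tE_t,\qquad L_0=M_0,\quad L_{t+1}=L_tD_t^2L_t,
$$
and put $F_t=M_t-E_t$ and $G_t=M_t-L_t$. Row $i$ of $L_t$ vanishes outside $B(i,2^t)$. Let
$$
\gamma_t=\max\{1,\ \|M_t\|_+,\ q_t\|E_t\|,\ n\|F_t\|_\infty,\ n\|G_t\|_\infty\}.
$$
Then $\|E_t\|_+,\|L_t\|_+\le2\gamma_t$ and $\|W_t-D_t^2\|_\infty\le w_t/n$. The identities
$$
F_{t+1}=F_tW_tM_t+E_tW_tF_t,\qquad G_{t+1}=G_tW_tM_t+L_tW_tG_t+L_t(W_t-D_t^2)L_t
$$
give $\gamma_{t+1}\le7w_t\gamma_t^2$. Since $\sum_t2^{-t}\log(7w_t)<\infty$, the sequence $2^{-t}\log\gamma_t$ is bounded. This proves (i)–(iii).

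For (iv), we have $q_1M_1(i,i)=\deg(i)(1-\deg(i)/n)/\ell\ge c_0$. Suppose (iv) holds at some $t<t_*$, and let $x$ be column $i$ of $q_tD_tM_t$. Its $i$th entry is
$$
x(i)=(q_tM_t(i,i))^{1/2}\ge c/\ell,
$$
while its mean satisfies $|\bar x|\lesssim q_t/n\le n^{-0.49}$. Therefore
$$
q_{t+1}M_{t+1}(i,i)=\|Hx\|^2\ge(x(i)-\bar x)^2\ge x(i)^2/4.\qquad\square
$$

We record two consequences. Part (ii) gives
$$
q_tM_t(i,i)\lesssim1+q_t/n.\tag{4}
$$
If $q_t\le\sqrt n$, it also shows that each row of $M_t$ has norm $\lesssim1/q_t$. By (iii) and the Cauchy–Schwarz inequality, every vector $g$ then satisfies
$$
|(M_tg)(i)|\lesssim q_t^{-1}\|g\|_{B(i,2^t)}+n^{-1/2}\|g\|.\tag{5}
$$

The loss in (4), accumulated over $t_*$ iterations, could cancel the signal. We need a better bound at most vertices. Let $m_t$ be the smallest number $m\ge1$ such that $q_tM_t(i,i)\le m$ for all but at most $n/8$ vertices.

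**Lemma 2.** *With high probability, $\sum_{t=1}^{t_*-1}2^{-t}\log m_t=o(\log\ell)$.*

*Proof.* Fix $\varepsilon>0$. We find $\gamma>0$ such that, with high probability,
$$
m_t\le C_\varepsilon e^{\varepsilon2^t}\quad\text{whenever }q_t\le n^\gamma.\tag{6}
$$
Only $O_\varepsilon(1)$ other indices occur in the sum, and each contributes at most $C$ by (4). The sum is then at most $\varepsilon t_*+O_\varepsilon(1)$, which proves the lemma.

*A local recursion.* Let $T$ be the adjacency matrix of a finite or infinite graph with bounded positive degrees. Define
$$
Y_1=T^2/\ell,\qquad Y_{t+1}=Y_t\operatorname{diag}(Y_t)^{-1}Y_t.
$$
These matrices are positive semidefinite with nonnegative entries, and $Y_t(i,i)$ is nondecreasing in $t$. By induction, row $i$ of $Y_t$ is supported on $B(i,2^t)$ and is determined by the subgraph on that ball.

Take $T=A$ and assume (2). Then $Y_t(i,i)\ge c_0$, and hence $\|Y_t\|_+\lesssim q_t$. Let $e_t=\|q_tM_t-Y_t\|_\infty$, so that $e_1\le C\ell/n$. The entries of $W_t-\operatorname{diag}(Y_t)^{-1}$ are $\lesssim e_t+1/n$. Replacing the three factors of (3) one at a time gives $e_{t+1}\lesssim q_t^2(e_t+1/n)$. Since $q_1\cdots q_{t-1}=q_t/\ell$, we obtain $e_t\lesssim q_t^2/n$. Thus $e_t\le1$ when $q_t\le n^{1/3}$, and it suffices to bound $Y_t(i,i)$ at most vertices.

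*Nearly regular trees.* Let $d=(a+b)\ell/2$, and let $T$ be an infinite tree with degrees in $[(1-\eta)d,(1+\eta)d]$. Then $\|T\|\le2\sqrt{(1+\eta)d}$. If $\mathrm{Cat}_k$ is the $k$th Catalan number, counting closed walks gives
$$
\mathrm{Cat}_k\,((1-\eta)d-1)^k\le T^{2k}(i,i)\le\mathrm{Cat}_k\,((1+\eta)d)^k.
$$
For fixed $t$, induction now shows that $Y_t$ agrees entrywise with a scalar multiple of $T^{2^t}$, up to factors that tend uniformly to one as $\eta\to0$ and $n\to\infty$.

Let $V_t=\operatorname{diag}(Y_t)^{-1/2}Y_t\operatorname{diag}(Y_t)^{-1/2}$ and $k=2^{t-1}$. The entries are nonnegative, so for small $\eta$ and large $n$,
$$
\|V_t\|\le2\cdot4^k/\mathrm{Cat}_k\le2(k+1)(2k+1).
$$
We can therefore choose first $t_0$ and then $\eta$ so that $\|V_{t_0}\|\le e^{\varepsilon2^{t_0}}$.

For every $t$, the matrix $V_{t+1}$ is $V_t^2$ rescaled to have unit diagonal, and $1\le V_t^2(i,i)\le\|V_t\|$. Hence
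$$
\|V_{t+1}\|\le\|V_t\|^2,\qquad Y_{t+1}(i,i)=Y_t(i,i)\,V_t^2(i,i)\le Y_t(i,i)\|V_t\|.
$$
Both $\|V_1\|$ and $Y_1(i,i)$ are bounded. It follows that $Y_t(i,i)\le C_\varepsilon e^{\varepsilon2^t}$ for all $t$.

*Typical vertices.* Let $\rho=2^t$ for the largest $t$ with $q_t\le n^\gamma$, so that $\ell^\rho\le n^{2\gamma}$. By Chernoff's and Markov's inequalities, with high probability at most $n^{1-c_\eta}$ vertices have degree outside $[(1-\eta)d,(1+\eta)d]$, for some $c_\eta>0$. The expected number of vertices on cycles of length at most $2\rho+1$ is at most $(C\ell)^{2\rho+1}\le n^{4\gamma+o(1)}$. Under (2), a ball of radius $\rho$ has at most $n^{2\gamma+o(1)}$ vertices.

For small $\gamma$, with high probability all but $o(n)$ such balls contain neither kind of vertex. Each of these balls is also a ball in an infinite tree of the type just considered. This proves (6). $\square$

From now on we assume (2) and the conclusion of Lemma 2. For $t\ge1$, we separate a rank-one part from $M_t$ by setting
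$$
\lambda_t=\frac{\sigma^\top M_t\sigma}{n},\qquad v_t=\frac{M_t\sigma}{\lambda_t},\qquad N_t=M_t-\frac{\lambda_t}{n}v_tv_t^\top,\qquad \omega_t=\frac{v_t^\top W_tv_t}{n}.
$$
If $\lambda_t>0$, then $\sigma^\top v_t=n$, $N_t\sigma=0$, and
$$
x^\top N_tx=\min_{\alpha\in\mathbb R}\,(x-\alpha\sigma)^\top M_t(x-\alpha\sigma)\ge0.\tag{7}
$$
If also $\omega_t>0$, expanding (3) gives
$$
\lambda_{t+1}=\lambda_t^2\omega_t,\qquad \delta_t:=v_{t+1}-v_t=\frac{N_tW_tv_t}{\lambda_t\omega_t},\qquad N_{t+1}+\frac{\lambda_{t+1}}{n}\delta_t\delta_t^\top=N_tW_tN_t.\tag{8}
$$

**Lemma 3.** *Uniformly for $1\le t\le t_*$,*
$$
\|N_t\|\lesssim\frac1{q_t},\qquad \lambda_t\ge q_t^{-o(1)},\qquad \omega_t\ge\frac1{16m_t},\qquad \|v_t-\sigma\|\le C\sqrt{n/\ell}.
$$
*Moreover, $\lambda_t,\omega_t\lesssim1$ and $\lambda_3\ge c$.*

*Proof.* Since $M_1=(HM_0)^\top(HM_0)$, (2) gives $\lambda_1=\theta^2+O(\ell^{-1/2})$ and $\|v_1-\sigma\|\le C\sqrt{n/\ell}$. Choosing $x-\alpha\sigma$ orthogonal to $\sigma$ in (7) gives $\|N_1\|\le C/\ell$.

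Suppose $\|v_j-\sigma\|^2\le n/32$ for all $j\le t$. Then at most $n/8$ vertices have $\sigma_iv_j(i)<1/2$. So each block contains at least $n/4$ vertices with
$$
\sigma_i(D_jv_j)(i)\ge\frac1{2\sqrt{m_j}}.
$$
In one of the two blocks, these entries all differ from the mean of $D_jv_j$ by at least $1/(2\sqrt{m_j})$. Thus $\omega_j=\|HD_jv_j\|^2/n\ge1/(16m_j)$.

By (8) and Lemma 2,
$$
2^{-t}\log\lambda_t=\tfrac12\log\lambda_1+\sum_{j=1}^{t-1}2^{-j-1}\log\omega_j\ge-o(\log\ell),
$$
so $\lambda_t\ge q_t^{-o(1)}$. Also $\|N_{j+1}\|\le w_j\|N_j\|^2$, which gives $\|N_t\|\lesssim1/q_t$.

If $t<t_*$, then $m_t\lesssim1$ by (4), and (8) yields $\|\delta_t\|\le\sqrt{n/q_t}$. These increments sum to $O(\sqrt{n/\ell})$, which closes the induction.

The upper bounds on $\lambda_t$ and $\omega_t$ follow from $\|M_t\|,\|W_t\|\lesssim1$. Finally, $\lambda_3=\lambda_1^4\omega_1^2\omega_2\ge c$. $\square$

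Exact recovery requires control of every coordinate. We first measure the effect of deleting vertices. For a matrix $X$, let $|X|$ be its entrywise absolute value, and put
$$
\|X\|_\sharp=\max\big\{\big\||X|\mathbf 1\big\|,\ \big\||X|^\top\mathbf 1\big\|\big\}.
$$
The definitions give
$$
\begin{gathered}
\|X\|_F\le\|X\|_\sharp,\qquad \|Xf\|\le\|X\|_\sharp\|f\|_\infty,\\
\|QX\|_\sharp\le\|Q\|_+\|X\|_\sharp,\qquad \|QX\|_F\le\sqrt n\,\|Q\|_\infty\|X\|_\sharp.
\end{gathered}\tag{9}
$$
The last two bounds also hold for $XQ$.

**Lemma 4.** *Let $A$ be any admissible matrix, and let primes denote quantities computed from $A^U$. For $t<t_*$,*
$$
\|M_t-M_t'\|_\sharp+q_t\|M_t-M_t'\|_F+\|W_t-W_t'\|_\sharp\lesssim\Big(1+\frac{q_t}{\sqrt n}\Big)\sqrt{|U|}.
$$

*Proof.* Denote the left side by $\beta_t$. The matrix $A-A^U$ has at most $2C_0\ell|U|$ nonzero entries, with at most $C_0\ell$ in each row. Hence $\beta_0\le C\sqrt{|U|}$.

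Let $t\le t_*-2$, so that $q_t\le\sqrt n$. Write
$$
M_{t+1}-M'_{t+1}=(M_t-M_t')W_tM_t+M_t'(W_t-W_t')M_t+M_t'W_t'(M_t-M_t').
$$
By (9), each term has $\sharp$-norm $\lesssim\beta_t$. By Lemma 1(ii) and (9), for $Q\in\{M_t,M_t'\}$,
$$
\|QX\|_F+\|XQ\|_F\lesssim\|X\|_F/q_t+\|X\|_\sharp/\sqrt n.
$$
Apply this once to each outer term and twice to the middle term. We obtain
$$
\|M_{t+1}-M'_{t+1}\|_F\lesssim\beta_t\,(q_t^{-2}+n^{-1/2}).
$$
The function $x\mapsto\max\{x,c_04^{-t-1}\}^{-1/2}$ has Lipschitz constant at most $C8^t$. Therefore
$$
\|W_{t+1}-W'_{t+1}\|_\sharp\lesssim\|D_{t+1}-D'_{t+1}\|_F\lesssim q_{t+1}\|M_{t+1}-M'_{t+1}\|_F.
$$
Altogether,
$$
\beta_{t+1}\le C^{2^t}(1+q_{t+1}/\sqrt n)\,\beta_t,
$$
with $C$ independent of $t$. Multiply these inequalities, noting that $1+q_j/\sqrt n\le2$ for $j\le t_*-2$. $\square$

The next lemma shows that a vector which is stable under deletions cannot concentrate on a ball.

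**Lemma 5.** *Let $\psi$ be a fixed map from admissible matrices to $[-1,1]^n$ such that $\|\psi(A)-\psi(A^U)\|\le L\sqrt{|U|}$ for all admissible $A$ and all $U$. Let $1\le r\le s$ be integers with $\ell^s\le n$, and let $u\ge1$. With probability at least $1-n^{-4}$, the random matrix $A$ either is not admissible or satisfies, for every $i$,*
$$
\|\psi(A)\|^2_{B(i,s)}\le C^s\Big(e^u\ell^s\frac{\|\psi(A)\|^2}{n}+\frac{\ell^{s-r+1}}u+e^u(1+L^2)\ell^{r-1}\Big).
$$

*Proof.* Fix $i$. Expose $U=B(i,r-1)$ by breadth-first search, and then expose $A^U$. The edges from the last layer of $U$ to its complement remain unexposed. Let $\partial U$ be the set of vertices at distance $r$ from $i$. Conditionally, the events $\{k\in\partial U\}$ for $k\notin U$ are independent, each with probability at most $C|U|\ell/n$.

We may assume that $A^U$ is admissible, since otherwise $A$ is not. Put $\psi'=\psi(A^U)$. Let $\varphi_k$ be the sum of $\psi'(j)^2$ over the ball of radius $s-r$ around $k$ in $A^U$. These numbers are determined by what has been exposed. With $h=(C_0\ell+1)^{s-r}$,
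$$
0\le\varphi_k\le h,\qquad \sum_k\varphi_k\le h\|\psi'\|^2.
$$
The sum $X=\sum_{k\in\partial U}\varphi_k$ has conditional mean $\mu\le C|U|\ell h\|\psi'\|^2/n$. By independence, the conditional mean of $e^{uX/h}$ is at most $\exp(e^u\mu/h)$. Hence, with probability at least $1-n^{-5}$,
$$
X\le(e^u\mu+5\ell h)/u.
$$

Now suppose that $A$ is admissible. A shortest path from $i$ to a vertex of $B(i,s)\setminus U$ passes through $\partial U$ and avoids $U$ afterwards. Therefore
$$
\|\psi(A)\|^2_{B(i,s)}\le|U|+2L^2|U|+2X.
$$
Substitute $|U|\le(C_0\ell+1)^{r-1}$ and $\|\psi'\|^2\le2\|\psi(A)\|^2+2L^2|U|$, and use $\ell^s\le n$. A union bound over $i$ finishes the proof. $\square$

We apply this with a single deleted vertex for the first three iterations, and with a ball of doubling radius afterwards.

**Lemma 6.** *With high probability,*
$$
\Big\|v_3-\frac{A\sigma}{\theta\ell}\Big\|_\infty\le\frac C{\sqrt{\log\ell}},\qquad \|\delta_t\|_\infty\le q_t^{-1/9}\quad(3\le t<t_*).
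$$

*Proof.* For a real number $\tau$, consider the following functions of an admissible matrix:
$$
g_\tau=HM_0W_1M_1W_2M_2\sigma-\tau\sigma,\qquad g_{t,\tau}=W_{t-1}M_{t-1}(W_tM_t\sigma-\tau\sigma).
$$
We take $|\tau|\le C$ in the first family, and $|\tau|\le C^{2^t}$ with $3\le t<t_*$ in the second. By Lemma 1, $\|g_\tau\|_\infty\le C$ and $\|g_{t,\tau}\|_\infty\lesssim1$.

To compare their values at $A$ and $A^U$, replace one factor at a time and use (9) and Lemma 4. After division by the bounds just given, these functions satisfy the hypothesis of Lemma 5. We have $L\le C$ for the first family, and
$$
L\lesssim1+q_t/\sqrt n\le2q_t^{0.02}
$$
for the second.

Apply Lemma 5 to all members with $\tau\in n^{-1}\mathbb Z$, using the values of $r,s,u$ specified below. There are at most $n^2$ such members, so all the conclusions hold together with high probability. Rounding $\tau$ to this grid changes a vector by $\lesssim n^{-1/2}$ in Euclidean norm, which is absorbed in the last term of Lemma 5. We may therefore use values of $\tau$ that depend on $A$.

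*The first bound.* Let $g=g_\tau$ with $\tau=\lambda_3/\theta$. Since $M_3=M_0HM_0W_1M_1W_2M_2$,
$$
v_3-M_0\sigma/\theta=M_0g/\lambda_3.\tag{10}
$$
By (2), $g=\alpha\sigma+g^\circ$ with $|\alpha|\le C$ and $\|g^\circ\|\le C\sqrt{n/\ell}$. Take the inner product of (10) with $\sigma$. The left side gives $O(n/\sqrt\ell)$, and the right side gives $\alpha\theta n/\lambda_3+O(n/\sqrt\ell)$. Hence $\alpha=O(\ell^{-1/2})$ and $\|g\|^2\le Cn/\ell$.

Lemma 5 with $r=s=1$ and $u=\frac12\log\ell$ gives $\|g\|^2_{B(i,1)}\le C\ell/\log\ell$ for every $i$. By the Cauchy–Schwarz inequality, $|(M_0g)(i)|\le C/\sqrt{\log\ell}$. Now use (10) and $\lambda_3\ge c$.

*The second bound.* Let $g=g_{t,\tau}$ with $\tau=\lambda_{t+1}/\lambda_t=\lambda_t\omega_t$. By (3),
$$
\delta_t=M_{t-1}g/\lambda_{t+1}.
$$
The vector $f=W_tM_t\sigma-\tau\sigma=\lambda_t(W_tv_t-\omega_t\sigma)$ is orthogonal to $v_t$ and has $\|f\|\lesssim\sqrt n$. Since $g=W_{t-1}M_{t-1}f$ and $W_{t-1}^2\preceq\|W_{t-1}\|W_{t-1}$,
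$$
\|g\|^2\le\|W_{t-1}\|\,f^\top M_tf=\|W_{t-1}\|\,f^\top N_tf\lesssim n/q_t.
$$
Use Lemma 5 with $s=2^{t-1}\ge4$, $r=s/2$ and $u=1$. Here $\ell^s=q_t$, so
$$
\|g\|^2_{B(i,s)}\lesssim1+\ell q_t^{1/2}+q_t^{0.54}\lesssim q_t^{3/4}.
$$
Inequality (5) at iteration $t-1$ now gives $\|M_{t-1}g\|_\infty\lesssim q_t^{-1/8}$. The claim follows because $\lambda_{t+1}\ge q_t^{-o(1)}$. $\square$

It remains to follow the iteration beyond $t_*$.

*Proof of Theorem 1.* Put $Z_t=nN_t/\lambda_t$, so that $M_t$ is a positive multiple of $v_tv_t^\top+Z_t$. Let
$$
z_t=\max_iZ_t(i,i),\qquad \zeta_t=\frac{\|D_tZ_tD_t\|}{\|HD_tv_t\|^2}.
$$
By (8) and $W_t\preceq D_t^2$,
$$
Z_{t+1}+\delta_t\delta_t^\top=\frac{Z_tW_tZ_t}{n\omega_t}\preceq\zeta_tZ_t.
$$
Comparing diagonal entries gives
$$
\max\{z_{t+1},\ \|\delta_t\|_\infty^2\}\le\zeta_tz_t.\tag{11}
$$

The next iterate is defined as long as $\omega_t>0$. Indeed, then $M_{t+1}\ne0$, so $R_t\ne\mathbf 1\mathbf 1^\top$, and no other correlation matrix has a constant row.

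At $t=t_*$, write $q=q_{t_*}$. Lemma 3 and (4) give $\|Z_t\|\le n^{1+o(1)}/q$ and $\zeta_t\le n^{o(1)}(1+q/n)/q$. Thus
$$
\zeta_tz_t\le n^{o(1)}\,\frac{n+q}{q^2}\le n^{-0.01}.
$$
This is the first case of the following claim: for every $t>t_*$,
$$
\max\{z_t,\ \|\delta_{t-1}\|_\infty^2\}\le4^{t_*+1-t}\,n^{-0.01}.\tag{12}
$$

Suppose (12) holds up to $t$. Then $\|v_t-v_{t_*}\|_\infty\le2n^{-0.005}$. By Lemma 3, all but $O(n/\ell)$ vertices satisfy $\sigma_iv_t(i)\ge1/2$.

Multiplying $D_t$ by a scalar does not change $\zeta_t$. We may therefore compute $\zeta_t$ with $D_t(i,i)=(v_t(i)^2+Z_t(i,i))^{-1/2}$. The entries of $D_tv_t$ then lie in $[-1,1]$, and all but $O(n/\ell)$ of them equal $\sigma_i+O(n^{-0.01})$. Hence $\|HD_tv_t\|^2\ge n/2$, and in particular $\omega_t>0$. Bounding the operator norm by the trace,
$$
\zeta_t\le\frac2n\sum_i\frac{Z_t(i,i)}{v_t(i)^2+Z_t(i,i)}\le\frac C\ell+8z_t\le\frac14.\tag{13}
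$$
By (11), this proves (12) at $t+1$.

Consequently $Z_t\to0$, and $v_t$ converges to a vector $v$. Lemma 6 and (12) give
$$
\sup_{t\ge3}\Big\|v_t-\frac{A\sigma}{\theta\ell}\Big\|_\infty\le\frac C{\sqrt{\log\ell}}.\tag{14}
$$
Finally, let $t\to\infty$ in
$$
R_t(i,j)=\frac{v_t(i)v_t(j)+Z_t(i,j)}{\sqrt{(v_t(i)^2+Z_t(i,i))(v_t(j)^2+Z_t(j,j))}}.\tag{15}
$$
The limit is $\operatorname{sign}(v(i)v(j))$ whenever $v(i)v(j)\ne0$. $\square$

## 4 Consistency

Theorem 1 reduces the accuracy of CONCOR to the tails of $A\sigma$.

**Theorem 2.**

(i) *If $\kappa>1$, then*
$$
\lim_{n\to\infty}\Pr\Big(\lim_{t\to\infty}R_t=\sigma\sigma^\top\Big)=1.
$$

(ii) *If $\kappa\le1$ and $a+b>2$, then with high probability there is a set of at most $n^{1-\kappa+o(1)}$ vertices such that $\lim_tR_t(i,j)=\sigma_i\sigma_j$ for all $i,j$ outside this set.*

*Proof.* Let $\varepsilon_n=(\log\ell)^{-1/4}$. Call a vertex $i$ *weak* if $\sigma_i(A\sigma)_i/(\theta\ell)\le\varepsilon_n$. On the event of Theorem 1, every vertex that is not weak has $\sigma_iv(i)>0$.

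We have $\sigma_i(A\sigma)_i=X-Y$, where $X\sim\mathrm{Bin}(n/2-1,a\ell/n)$ and $Y\sim\mathrm{Bin}(n/2,b\ell/n)$ are independent. Let $u=\frac12\log(a/b)$, which has the sign of $\theta$. Then
$$
\mathbb E\,e^{-u(X-Y)}\le\exp\Big(\frac{a\ell}2(e^{-u}-1)+\frac{b\ell}2(e^u-1)+o(1)\Big)=(1+o(1))\,n^{-\kappa}.
$$
A weak vertex satisfies $u(X-Y)\le u\theta\ell\varepsilon_n$. By Markov's inequality, this has probability at most $n^{-\kappa+o(1)}$. The expected number of weak vertices is therefore at most $n^{1-\kappa+o(1)}$. A second use of Markov's inequality proves both parts. $\square$

**Remark 1.** Part (i) is sharp, since no method achieves exact recovery for $\kappa<1$. The exponent in (ii) is that of the minimax misclassification proportion $n^{-\kappa+o(1)}$ (Zhang and Zhou, 2016). The same iteration handles $a>b$ and $a<b$ without being told which holds.

**Remark 2.** For $a>b$, Abbe et al. (2020) show that the suitably scaled second eigenvector of $A$ is also uniformly close to $A\sigma/(\theta\ell)$. So CONCOR and spectral bisection agree at every vertex whose vote is not nearly tied. In this model, the connection with principal components suggested by Schwartz (1977) survives the normalization.

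## 5 Convergence Rate

Above the threshold, the passage from nearly zero correlations to the planted partition takes at most two iterations.

**Theorem 3.** *Let $\kappa>1$. With high probability,*

(i) $n^{-2}\sum_{i,j}|R_t(i,j)|\le n^{-0.48}$ *for* $1\le t<t_*$;

(ii) $\|R_t-\sigma\sigma^\top\|_\infty\le n^{-0.009\cdot2^{t-t_*-1}}$ *for* $t>t_*$.

*Proof.* For $t<t_*$, Lemma 1 gives $\|R_t\|_+=q_t\|D_tM_tD_t\|_+\le n^{0.51+o(1)}$. This proves (i).

For (ii), with high probability no vertex is weak. Then (14) gives $\sigma_iv_t(i)\ge\varepsilon_n/2$ for all $i$ and all $t\ge3$. Put $y_t=8z_t/\varepsilon_n^2$. By (12), $y_{t_*+1}\le n^{-0.009}$. For $t>t_*$, the first inequality in (13) gives $\zeta_t\le y_t$, so $y_{t+1}\le y_t^2$ by (11). Since $|Z_t(i,j)|\le z_t$, formula (15) gives
$$
\sigma_i\sigma_jR_t(i,j)\ge\frac{1-y_t/2}{1+y_t/2}\ge1-y_t.\qquad\square
$$

Implementations usually stop when all entries exceed a fixed cutoff in $(0,1)$ in absolute value. By Theorem 3, with high probability this rule stops at iteration $t_*$ or $t_*+1$ and returns the planted partition. Indeed, (ii) settles the output at $t_*+1$. If the rule stops at $t_*$, one further iteration guarantees the stated output.

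## 6 Discussion and Conclusion

We have shown that CONCOR converges to the planted bisection down to the information-theoretic threshold, in $\log_2(\log n/\log\log n)+O(1)$ iterations. Its normalization is harmless for two reasons. It grows slowly at most vertices, so the signal survives. It is also stable under the deletion of a ball, so its fluctuations cannot align against any one vertex.

The results cover two equal blocks with logarithmic degrees. They do not decide exact recovery at the boundary $\kappa=1$, and they make no claim about convergence from an arbitrary matrix. Blocks with different expected degrees would need a replacement for the nearly regular trees of Lemma 2. More than two blocks would need an analysis of several competing directions in place of (8).
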